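# A Short Proof That Margin-Based Scoring Rules Extend to Pairwise Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting rules are usually defined for linear orders, while agents often supply only partial orders. Xia and Conitzer proved that an outcome scoring rule extends to a *pairwise scoring rule* on partial orders if it is based on the weighted majority graph and satisfies non-imposition, and that the extension preserves weak neutrality. In the weakly neutral case, the extension is a maximum likelihood estimator. In this paper, we prove their theorem by a single substitution: each pairwise comparison is replaced by a block of linear orders. The proof uses only the definitions and does not need non-imposition. We then give a short proof of their characterization of Borda, with inverse Borda and the trivial rule added as necessary exceptions. Finally, by a separate and longer argument, we answer one of their open questions: a rule on linear orders extends to a pairwise scoring rule if and only if it is an outcome scoring rule based on the generalized weighted majority graph.

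## 1 Introduction

An agent who is asked to rank many alternatives may be able to compare only some of them. To aggregate such reports, we would like to extend a familiar voting rule from linear orders to partial orders in a principled way. One guide is the *maximum likelihood approach*, which goes back to Condorcet [3] and has been developed in computational social choice [2; 1]. It treats votes as noisy observations of a correct outcome, and it selects the outcomes that best explain them.

Xia and Conitzer [9] brought this approach to partial orders, using noise models in which each pair of alternatives is compared independently. Their main extension theorem [9, Theorem 3] concerns outcome scoring rules that depend only on the weighted majority graph and satisfy non-imposition. It states that each such rule extends to a pairwise scoring rule, and that weak neutrality of the scoring function carries over. Consequently, the weakly neutral rules of this kind extend to maximum likelihood estimators (MLEs).

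Their proof, the only one we know of, works with *scores*. It starts from a claim, whose proof is omitted in [9], that all outcomes have equal scores whenever all majority margins are zero. It then uses reversed profiles to decompose the score differences of a single vote into pairwise terms, and it concludes that the new score differences are proportional to the old ones.

The theorem, however, asks only that the *winners* agree, and its hypothesis is also about winners. We observe that the pairwise score of a profile is the original score of a larger profile, whose margins are a fixed multiple of the given ones. One application of the hypothesis then finishes the argument (Section 3). The omitted claim, the decomposition, and the non-imposition assumption all become unnecessary.

The blocks of votes that we substitute are not new in spirit. Realizing one majority edge while cancelling all others is McGarvey's idea [7], which Debord applied to weighted graphs [4]. Xia and Conitzer already define their pairwise scores from symmetrized McGarvey profiles, and our blocks are a variant of theirs. The simplification lies in how the extension is verified.

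Sections 4 and 5 contain two further results, neither of which is needed for the main proof. The first reproves the Borda theorem of [9] without Young's characterization of positional scoring rules [10]. The second closes the gap between the necessary condition and the sufficient condition for extendability in [9].

## 2 Preliminaries

We follow the model of [9]. Let $\mathcal X$ be a set of $m\ge2$ *alternatives*, and let $O$ be a finite nonempty set of *outcomes*. (With one alternative, non-imposition forces $|O|=1$, and the theorem of [9] is immediate.) The set of linear orders on $\mathcal X$ is $L(\mathcal X)$. A *profile* is a finite nonempty list of votes, which are linear or partial orders. We write $P+Q$ for the concatenation of two profiles, $kP$ for $k$ copies of $P$, and $|P|$ for the number of votes. A *voting rule* assigns a nonempty set of outcomes, the *winners*, to each profile. A rule on partial orders is an *extension* of its restriction to profiles of linear orders.

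Two kinds of scoring rules are relevant.

• *Outcome scoring rules.* Given $s^*:L(\mathcal X)\times O\to\mathbb R$ and a profile $P$ of linear orders, let
$$s^*(P,o)=\sum_{V\in P}s^*(V,o),\qquad r_{s^*}(P)=\arg\max_{o\in O}s^*(P,o).$$
The function $s^*$ is *weakly neutral* if, for all $o,o'\in O$, some permutation $M$ of $\mathcal X$ satisfies $s^*(V,o)=s^*(M(V),o')$ for all $V$.

• *Pairwise scoring rules.* Given real numbers $s(a\succ b,o)$ for $a\ne b$ and $o\in O$, and a profile $P$ of partial orders, let
$$s(P,o)=\sum_{W\in P}\ \sum_{a\succ_W b}s(a\succ b,o),\qquad r_s(P)=\arg\max_{o\in O}s(P,o).$$
The function $s$ is *weakly neutral* if, for all $o,o'\in O$, some permutation $M$ satisfies $s(a\succ b,o)=s(M(a)\succ M(b),o')$ for all $a\ne b$.

For a profile $P$ of linear orders, let $x_{ab}(P)$ count the votes with $a\succ b$, and let $x(P)$ be the vector of these counts. The *margin* of $a$ over $b$ is $D_P(a,b)=x_{ab}(P)-x_{ba}(P)$. The *weighted majority graph* (WMG) records exactly the margins. Thus a rule $r$ on linear orders is *WMG-based* if $D_P=D_Q$ implies $r(P)=r(Q)$.

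The *generalized weighted majority graph* (GWMG) records the proportions $x_{ab}(P)/|P|$. A rule is *GWMG-based* if it agrees on profiles of equal size and equal GWMG. For linear orders we have $x_{ab}(P)+x_{ba}(P)=|P|$, so this says that $x(P)=x(Q)$ implies $r(P)=r(Q)$.

*Non-imposition* requires that, for every number of voters, every outcome be the unique winner of some profile. None of our results assumes it.

### Maximum Likelihood Approach to Voting

A *pairwise-independent model* $\pi$ specifies three positive probabilities $\pi(a\succ b|o)$, $\pi(b\succ a|o)$ and $\pi(a\sim b|o)$, summing to one, for each outcome $o$ and each pair $\{a,b\}$. Here $\sim$ denotes incomparability. The likelihood $\pi(P|o)$ is the product, over all votes and all pairs, of the probability of the reported relation. The rule $\mathrm{MLE}_\pi$ selects the outcomes of maximum likelihood. As in [9], the model can generate intransitive relations, but we evaluate it only on partial orders. Weak neutrality of $\pi$ is defined as for $s$, with $\pi(a\succ b|o)$ in place of $s(a\succ b,o)$.

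## 3 Extending Outcome Scoring Rules to MLEs

We begin with the main theorem. It is Theorem 3 of [9] with the non-imposition hypothesis removed.

**Theorem 1** *Every WMG-based outcome scoring rule $r_{s^*}$ extends to a pairwise scoring rule $r_s$, where $s$ is weakly neutral whenever $s^*$ is.*

**Proof:** For $a\ne b$, let the block $B_{a,b}$ consist of the $N=(m-1)!$ linear orders that rank $a$ immediately above $b$. Define
$$s(a\succ b,o)=s^*(B_{a,b},o).$$

In $B_{a,b}$, the margin of $a$ over $b$ is $N$. Every other pair has margin zero: reversing each order, with $ab$ treated as a single symbol, permutes $B_{a,b}$ and flips every comparison except $a\succ b$.

Given a profile $P$ of linear orders, replace each comparison in each vote by its block:
$$\widehat P=\sum_{V\in P}\ \sum_{a\succ_V b}B_{a,b}.$$
Then $s(P,o)=s^*(\widehat P,o)$ for all $o$, and $D_{\widehat P}=N\cdot D_P=D_{NP}$. Therefore
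$$r_s(P)=r_{s^*}(\widehat P)=r_{s^*}(NP)=r_{s^*}(P).$$
The middle equality holds because $r_{s^*}$ is WMG-based. The last holds because multiplying all scores by $N$ preserves the winners.

Finally, suppose that $s^*(V,o)=s^*(M(V),o')$ for all $V$. Since $M$ maps $B_{a,b}$ bijectively onto $B_{M(a),M(b)}$, summing over $V\in B_{a,b}$ gives $s(a\succ b,o)=s(M(a)\succ M(b),o')$. □

The proof does not establish the zero-margin claim of [9] along the way. Indeed, that claim can fail under our weaker hypotheses. If $O=\{o_1,o_2\}$ and every vote gives score $1$ to $o_1$ and $0$ to $o_2$, then the rule is WMG-based, but the two scores never tie.

For completeness, we derive the maximum likelihood statement announced in the abstract of [9]. This step is the normalization from [9, Theorem 1], with the constants written explicitly.

**Corollary 1** *If $s^*$ is weakly neutral and $r_{s^*}$ is WMG-based, then $r_{s^*}$ extends to the MLE of a weakly neutral pairwise-independent model.*

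**Proof:** Take $s$ from Theorem 1. Let $Z_{a,b}(o)=1+e^{s(a\succ b,o)}+e^{s(b\succ a,o)}$, and define
$$\pi(a\succ b|o)=\frac{e^{s(a\succ b,o)}}{Z_{a,b}(o)},\qquad \pi(a\sim b|o)=\frac1{Z_{a,b}(o)}.$$
If $M$ witnesses the weak neutrality of $s$ for $o,o'$, then $Z_{a,b}(o)=Z_{M(a),M(b)}(o')$. Hence $\pi$ is weakly neutral, and $Z=\prod_{\{a,b\}}Z_{a,b}(o)$ does not depend on $o$. Since $\pi(P|o)=e^{s(P,o)}/Z^{|P|}$, we have $\mathrm{MLE}_\pi=r_s$. □

## 4 Neutral Pairwise Scoring Rules

In this section, $O=\mathcal X$. A rule $r$ is *neutral* if $r(M(P))=M(r(P))$ for all profiles $P$ and permutations $M$. The *Borda score* of $c$ is the number of alternatives ranked below $c$, summed over all votes. *Borda* maximizes this score, *inverse Borda* minimizes it, and the *trivial rule* always returns $\mathcal X$.

Theorem 2 of [9] names Borda as the only neutral restriction of a pairwise scoring rule. Its statement needs a small correction, because multiplying a pairwise scoring function for Borda by $-1$ or $0$ gives the other two rules. We prove the corrected statement by summing over permutations, a device used for ranking scoring functions by Conitzer, Rognlie and Xia [1].

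**Theorem 2** *Let $O=\mathcal X$, and let $r$ be the restriction of a pairwise scoring rule $r_s$ to profiles of linear orders. Then $r$ is neutral if and only if it is Borda, inverse Borda, or the trivial rule.*

**Proof:** The three rules are neutral. Conversely, suppose that $r$ is neutral. Then, for each permutation $M$, the function $c\mapsto s(M(P),M(c))$ is maximized exactly on $r(P)$. The same holds for the sum of these functions. Hence $r$ is also the restriction of $r_{\bar s}$, where
$$\bar s(a\succ b,c)=\sum_M s(M(a)\succ M(b),M(c)).$$
This function is invariant under permutations, so there are constants $\alpha,\beta,\gamma$ such that it equals $\alpha$ if $c=a$, $\beta$ if $c=b$, and $\gamma$ otherwise. A linear order with $k$ alternatives below $c$ therefore gives $c$ the score
$$\alpha k+\beta(m-1-k)+\gamma\binom{m-1}{2}.$$
This is $(\alpha-\beta)k$ plus a constant. The cases $\alpha>\beta$, $\alpha<\beta$ and $\alpha=\beta$ give the three rules. □

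In particular, a neutral $r$ is Borda as soon as it elects only the top alternative on some one-voter profile.

## 5 Closing the Gap between the WMG and the GWMG

Being WMG-based is not necessary for extendability. For example, fix $a\ne b$ and let $O=\{o_1,o_2\}$. Set $s(a\succ b,o_1)=1$ and $s(b\succ a,o_1)=-2$, with all other scores zero. If $a\succ_V b$ and $V'$ is the reverse of $V$, then $V$ and $3V+2V'$ have the same margins but different winners.

Xia and Conitzer observed that an extendable rule must be a GWMG-based outcome scoring rule [9, Proposition 5], and they asked how to close the gap between the two conditions. We show that their necessary condition is sufficient.

The proof takes supporting hyperplanes of the maximum score, a familiar technique for proper scoring rules (see [6]). The padding step in its weakly neutral case parallels the use of block invariance by Ding, Holliday and Pacuit [5, Theorem 2.21]. We need two standard facts about polyhedra [8].

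(F1) A linear image of a polyhedral cone is a polyhedral cone, that is, the solution set of finitely many homogeneous weak linear inequalities.

(F2) Rational points are dense in any polyhedron defined by finitely many linear equations and weak inequalities with rational data.

**Theorem 3** *A voting rule on profiles of linear orders extends to a pairwise scoring rule if and only if it is a GWMG-based outcome scoring rule $r_{s^*}$. In that case, if $s^*$ is weakly neutral, the pairwise scoring function can be chosen weakly neutral.*

**Proof:** The restriction of $r_s$ is the outcome scoring rule given by $s^*(V,o)=\sum_{a\succ_V b}s(a\succ b,o)$, and its total scores depend only on $x(P)$. This proves necessity. For the converse, let $r=r_{s^*}$ be GWMG-based.

Suppose first that $s^*$ is weakly neutral. Let $U$ contain each linear order once. Then $D_U=0$, and $s^*(U,o)$ does not depend on $o$. If $D_P=D_Q$, the profiles $m!P+|Q|U$ and $m!Q+|P|U$ have equal sizes and equal margins, and hence the same winners. These winners are $r(P)$ and $r(Q)$, respectively. So $r$ is WMG-based, and Theorem 1 applies.

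We now treat arbitrary $s^*$. Identify a profile with its vector of multiplicities, and call any $p\in\mathbb R_{\ge0}^{L(\mathcal X)}$ a *weighted profile*. Extend $x$ and $s^*(\cdot,o)$ linearly. Let $G(p)=\max_o s^*(p,o)$, and let $r(p)$ be the set of maximizers. By clearing denominators, and noting that $x(p)=0$ only for $p=0$, we obtain
$$r(p)=r(q)\quad\text{for all rational weighted profiles } p,q \text{ with } x(p)=x(q).\tag{1}$$

Choose a profile $R$ with as few winners as possible, and choose $o_1\in r(R)$. Subtracting $s^*(V,o_1)$ from each $s^*(V,o)$ does not change the rule, so we may assume that $s^*(\cdot,o_1)=0$.

**Claim 1** *If $p,q$ are weighted profiles, $q$ is rational, and $x(p)=x(q)$, then $G(p)=G(q)$.*

**Proof of Claim 1:** By (F2) and the continuity of $G$, we may assume that $p$ is rational too. The functions $G(p+tR)$ and $G(q+tR)$ of $t\ge0$ are continuous and piecewise linear, with finitely many breakpoints.

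Let $t>0$ be rational and not a breakpoint of either function. By (1), $p+tR$ and $q+tR$ have a common winner $o$. The score of $o$ along each ray is a line of slope $s^*(R,o)$ that touches the corresponding function from below at $t$. Both functions thus have the same slope at every such $t$, and so their difference is constant.

For large integers $t$, we have $r(p+tR)\subseteq r(R)$. Equality holds by the choice of $R$, since a positive multiple of $p+tR$ is a profile. Hence $o_1$ wins at $p+tR$ and, by (1), at $q+tR$. Both functions vanish there, so the constant is zero. Taking $t=0$ proves the claim. □

Let $v(p)=(x(p),G(p))$, and consider
$$C=\{(x(p),t): p\ge0,\ t\ge G(p)\}.$$
By (F1), $C$ is defined by finitely many homogeneous linear inequalities $\varphi_i\ge0$. By Claim 1, every rational weighted profile $q$ satisfies
$$(x(q),t)\in C\iff t\ge G(q).\tag{2}$$

Fix an outcome $o$, and let $S$ be the set of rational weighted profiles at which $o$ wins. This set contains $0$ and is closed under addition, and $v$ is additive on it. Let $\varphi$ be the sum of those $\varphi_i$ that vanish throughout $v(S)$. Then
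$$z\in C\text{ and }\varphi(z)=0\quad\Longrightarrow\quad v(q)-z\in C\text{ for some }q\in S.\tag{3}$$
To see this, for each $\varphi_i$ outside the sum, choose $q_i\in S$ with $\varphi_i(v(q_i))>0$. Put $q=k\sum_iq_i$. Each functional in the sum vanishes at both $v(q)$ and $z$. Each of the others is positive at $v(q)-z$ once the integer $k$ is large.

The point $z=(0,1)$ lies in $C$, and by (2) it fails the conclusion of (3). Hence $\varphi(0,1)>0$. After positive rescaling, $\varphi(y,t)=t-\ell_o(y)$ for some linear function $\ell_o$. We show that, for every profile $P$,
$$\ell_o(x(P))\le G(P),\quad\text{with equality if and only if }o\in r(P).\tag{4}$$
The inequality holds because $v(P)\in C$. If $o\in r(P)$, equality holds because $\varphi$ vanishes on $v(S)$.

Conversely, suppose that equality holds. By (3), there is $q\in S$ with $v(q)-v(P)\in C$. In particular, $x(q)-x(P)=x(p)$ for some weighted profile $p$, which we can take to be rational by (F2). Then (2) gives $G(q)-G(P)\ge G(p)$. Since $x(P+p)=x(q)$, the outcome $o$ wins at $P+p$ by (1), and Claim 1 yields
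$$s^*(P,o)+s^*(p,o)=G(P+p)=G(q)\ge G(P)+G(p).$$
As $s^*(p,o)\le G(p)$, it follows that $s^*(P,o)\ge G(P)$. Thus $o\in r(P)$, which proves (4).

Finally, for each $o$, let $s(a\succ b,o)$ be the coefficient of $x_{ab}$ in $\ell_o$. Then $s(P,o)=\ell_o(x(P))$. Since $r(P)$ is nonempty, (4) gives $r_s(P)=r(P)$ for every profile $P$ of linear orders. □

## 6 Future Work

Each pairwise score in Theorem 1 is a sum of $(m-1)!$ terms. For which succinctly represented functions $s^*$ can an extension be computed efficiently? Also, a rule can have several pairwise extensions that differ on partial orders, as the Borda extensions in [9] show. It would be interesting to find axioms that single out the one obtained by substitution.

## References

[1] Vincent Conitzer, Matthew Rognlie, and Lirong Xia. Preference functions that score rankings and maximum likelihood estimation. In *IJCAI*, pages 109–115, 2009.

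[2] Vincent Conitzer and Tuomas Sandholm. Common voting rules as maximum likelihood estimators. In *UAI*, pages 145–152, 2005.

[3] Marquis de Condorcet. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. L'Imprimerie Royale, Paris, 1785.

[4] Bernard Debord. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Mathématiques et Sciences Humaines*, 97:5–17, 1987.

[5] Yifeng Ding, Wesley H. Holliday, and Eric Pacuit. Characterizations of voting rules based on majority margins. arXiv:2501.08595.

[6] Rafael M. Frongillo and Ian A. Kash. General truthfulness characterizations via convex analysis. arXiv:1211.3043.

[7] David C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

[8] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

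[9] Lirong Xia and Vincent Conitzer. A maximum likelihood approach towards aggregating partial orders. In *IJCAI*, 2011.

[10] H. Peyton Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28(4):824–838, 1975.
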